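# Exact Error Exponents for Classifying Several Sequences with a Fixed Total Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential and two-phase tests beat fixed-length tests because they may occasionally exceed their nominal length. We determine how much of this gain survives when $m$ independent sequences share a sample budget that can be allocated adaptively but never exceeded. The sequences are i.i.d. over a finite alphabet, and each of the $M$ classes is an arbitrary set of fully supported distributions. When all sequences have the same classes, we give a single-letter formula for the optimal worst-case error exponent for every $m$. When the classes differ between sequences, we give the optimal exponent among tests that are not told the budget in advance.

For known distributions with minimum pairwise divergence $D_*$, error probability $\beta\to0$ requires $(m/D_*+\Theta(1))\log(1/\beta)$ samples. Thus the price of a hard budget, relative to a constraint on the expected length, stays bounded as $m$ grows. For two-phase tests the term $\Theta(1)$ becomes $\Theta(\sqrt m)$, and we identify both constants. Finally, suppose that the distributions are unknown but lie at least a known distance from each other and from the boundary of the simplex. Then a three-phase test has bounded overhead at every such tuple of distributions, with a training ratio that does not grow with $m$.

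## I. Introduction

In binary hypothesis testing with a fixed number of samples, the best exponent of the larger error probability is the Chernoff information [2]. If only the expected number of samples is constrained, the sequential probability ratio test [3] raises this exponent to the smaller of the two Kullback–Leibler divergences. Lalitha and Javidi [4] showed that two decision times are enough for this gain. Their test usually stops after $n$ samples and continues to $kn$ samples with exponentially small probability.

In statistical classification, introduced in this form by Gutman [5], the distributions are unknown and are represented by training sequences. Sequential classifiers were analyzed in [6]–[8]. Zhou, Diao and Bai [1] proposed a two-phase test for $M$ classes, with the aim of obtaining sequential performance from a test that is almost of fixed length.

These results control the mean or the tail of the sample size. The user of a two-phase test must still have $kn$ samples available. For a single sequence this is unavoidable, since a test that never uses more than $n$ samples is a fixed-length test. However, a classifier usually has several sequences to label, and they can share one reserve of samples. This leads to two questions. What is the best error exponent when the *total* number of samples is fixed? Do two phases still suffice?

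### A. Main Contributions

Throughout, the alphabet is finite and all distributions in the model have full support. The number $m$ of sequences is fixed while the budget grows, and limits in $m$ are taken afterwards.

1. Theorem 1 gives the exact worst-case exponent for any $m$, any $M$ and arbitrary composite classes common to all sequences. No convexity or compactness is assumed. The optimal test is a simple index rule, and the converse covers every adaptive test.
2. Theorem 2 allows the classes to differ between sequences. It gives the exact exponent among tests whose sampling rule does not depend on the budget.
3. For known distributions, Corollary 3 and Theorem 4 give the overhead of a hard budget for large $m$, with its exact leading constant. The overhead is bounded for fully adaptive tests and is of order $\sqrt m$ for two-phase tests.
4. Theorem 5 treats unknown distributions with shared training sequences. Given only a lower bound on the symbol probabilities and on the separation between classes, a three-phase test has bounded overhead at every admissible tuple of distributions. By Theorem 4, two phases cannot do this even when the distributions are known.

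### B. Other Related Works

Our problem is an instance of controlled sensing with a fixed sample size. Adaptivity does not improve the exponent for two simple hypotheses [9]. It can help for more hypotheses, and Nitinawarat, Atia and Veeravalli [10] gave bounds that do not match in general. Optimal fixed-budget exponents have been described through limits of batched games [11] and through differential games [12]. The closest concrete model is the thresholding bandit, for which index rules are optimal up to constant factors in the exponent [13], [14]. To our knowledge, the exact exponent for $m$ sequences has not been determined before.

Several of our ideas have precedents. Comparing indices at the last time an arm was sampled is a standard step in [13]. The use of a running extremum as an index recalls Weber's prevailing charge [15]. Our converse, in which the data change their apparent law once, is in the spirit of the zero-rate analysis of feedback codes by Berlekamp [16] and Zigangirov [17]. Their exponent reappears in a special case.

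A separate literature constrains the expected sample size. It includes Lorden's three-stage tests [18], multistage tests for many streams [19], active sequential testing [20] and second-order results for sequential multiple testing [21].

### Notation

Logarithms are natural and $[m]=\{1,\dots,m\}$. The alphabet is $\mathcal X$, relative entropy is $D(\cdot\|\cdot)$, and $\|\cdot\|$ is the Euclidean norm. We use the following facts [22, Ch. 11]. There are at most $(t+1)^{|\mathcal X|}$ types of length $t$, and the type class $\mathcal T_Q^t$ satisfies

$$(t+1)^{-|\mathcal X|}e^{-tD(Q\|P)}\le P^t(\mathcal T^t_Q)\le e^{-tD(Q\|P)}. \tag{1}$$

## II. Problem Formulation, Fixed-Length Test and Sequential Test

### A. Problem Formulation

There are $m$ *tasks*. Task $i$ has $M\ge2$ classes $\mathcal F_{i,1},\dots,\mathcal F_{i,M}$, which are nonempty disjoint sets of fully supported distributions on $\mathcal X$. Their union is $\mathcal F_i$. The tasks are *identical* if their classes do not depend on $i$.

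An *instance* is a vector $(P_1^\star,\dots,P_m^\star)\in\prod_i\mathcal F_i$. It generates $m$ independent sequences, the $i$th being i.i.d. with law $P_i^\star$. The *label* of task $i$ is the index of the class containing $P_i^\star$. Identical tasks may have different labels and different distributions.

A test with budget $T$ takes $T$ steps. At each step it selects a task, using its past observations and possibly private randomness, and reads the next symbol of that sequence. It then outputs $m$ labels. Its error probability $\beta_T$ is the supremum, over all instances, of the probability that some label is wrong. Let $\beta_T^*$ be the infimum of $\beta_T$ over all tests.

An *anytime* test consists of one sampling rule, used for all budgets, and a decision rule for each $T$. A *$k$-phase* test reads at most $T$ symbols in $k$ rounds. Before each round, it uses the earlier rounds to decide how many symbols to read from each sequence.

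For identical tasks, the *sample cost* $B_m$ is the infimum of all $B$ such that error probability $e^{-n+o(n)}$ is achievable with budget $\lfloor Bn\rfloor$ as $n\to\infty$. The same quantity for $k$-phase tests is $B_m^{(k)}$.

### B. Fixed-Length Test

Suppose that the tasks are identical and that class $a$ consists of one known distribution $P_a$. Define

$$\phi_{ab}(s)=-\log\sum_xP_a(x)^{1-s}P_b(x)^s,\qquad C_*=\min_{a\ne b}\max_{s\in[0,1]}\phi_{ab}(s).$$

The optimal exponent for one sequence is $C_*$ [2], [23]. A one-phase test reads at most $T/m$ symbols of some sequence, and equal allocation is optimal. Hence $B_m^{(1)}=m/C_*$.

### C. Sequential Test

In the same setting, let

$$D_*=\min_{a\ne b}D(P_a\|P_b).$$

Running the sequential test of [24] on each sequence gives error probability $e^{-n+o(n)}$. Under the least favorable labels, it uses $(m/D_*)n+o(n)$ samples in expectation. Thus $m/D_*$ is the benchmark for $B_m$.

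## III. Main Results

### A. The Record Test

The test has a parameter $\gamma>0$ and positive weights $w_1,\dots,w_m$ that sum to one. Let $\hat T_{i,t}$ be the type of the first $t$ symbols of sequence $i$. Define the *score* and the *record* of task $i$ by

$$u_i(t)=t\Big(\gamma-\inf_{R\in\mathcal F_i}D(\hat T_{i,t}\|R)\Big),\qquad U_i(t)=\max_{0\le k\le t}u_i(k), \tag{2}$$

with $u_i(0)=0$. Let $t_i$ be the number of symbols read so far from sequence $i$.

- **Sampling rule.** Select a task that minimizes $U_i(t_i)/w_i$.
- **Decision rule.** Give task $i$ a label $a$ that minimizes $\inf_{R\in\mathcal F_{i,a}}D(\hat T_{i,t_i}\|R)$. If $t_i=0$, give it any label.

Ties are broken by the smallest index. The decision rule is a nearest neighbor rule, as in [1]. The sampling rule ignores how well the classes are being distinguished and asks only whether the data fit *some* class. A sequence that fits poorly stops setting records, and it is then read until its score recovers.

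### B. Main Results and Discussions

For distributions $R_0,R_1,R_2$ and $w,s\in[0,1]$, let

$$\psi_w(s|R_0,R_1,R_2)=-\log\sum_xR_0(x)^{1-w}R_1(x)^{w(1-s)}R_2(x)^{ws}.$$

A triple $(R_0,R_1,R_2)\in\mathcal F_i^3$ is *admissible* if $R_1$ and $R_2$ lie in different classes. Define the exponent function

$$G_i(w)=\inf_{\text{admissible triples}}\ \max_{s\in[0,1]}\ \min\big\{\psi_w(s|R_0,R_1,R_2),\ \psi_1(s|R_0,R_1,R_2)\big\}. \tag{3}$$

For identical tasks we write $G$. Lemma 6 shows that $G_i$ is continuous, concave and nondecreasing, with $G_i(0)=0$.

**Theorem 1.** *For $m$ identical tasks,*

$$\lim_{T\to\infty}-\frac1T\log\beta_T^*=G(1/m).$$

*If this value is positive, the record test with $w_i=1/m$ and $\gamma=G(1/m)$ attains it.*

**Theorem 2.** *For arbitrary tasks, the largest value of $\liminf_{T\to\infty}-\frac1T\log\beta_T$ over anytime tests is*

$$\gamma^*=\max_{w_i\ge0,\ \sum_iw_i=1}\ \min_{i\in[m]}G_i(w_i).$$

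*Moreover, if $0<\gamma\le\min_iG_i(w_i)$, the record test satisfies, for every $T\ge1$,*

$$\beta_T\le m\,e^{m(\gamma+1)}(T+1)^{(m+1)(|\mathcal X|+2)}e^{-\gamma T}. \tag{4}$$

The proofs are in Sections VI-B to VI-D.

The dominant error event has two stages. At first, every sequence looks as if it came from a slightly distorted law. Then one sequence changes its apparent law, loses the evidence gathered about it, and absorbs the rest of the budget. The two terms in (3) correspond to these stages. The pair $(R_1,R_2)$ describes the misclassified sequence, and $R_0$ describes the others.

For identical tasks and $T=mn$, the exponent with respect to $n$ is $mG(1/m)$. At $m=1$ it is the infimum of the Chernoff information over pairs from different classes. By concavity it is nondecreasing in $m$.

Theorem 2 says that the tasks interact only through the shares $w_i$. A fixed allocation with these shares gives task $i$ the exponent $w_iG_i(1)$. Adaptivity replaces this linear function by the concave function $G_i(w_i)$.

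For identical tasks, knowing $T$ in advance does not improve the exponent. For nonidentical tasks with a known budget, $\gamma^*$ is achievable, but we do not claim that it is optimal.

### C. Numerical Example

Let the two classes be the single distributions $(p,q)$ and $(q,p)$, where $q=1-p$. Since $\phi_{12}(s)=\phi_{12}(1-s)$, the maximum in (3) for $w=1/m$ and $R_0=R_1$ occurs at $s=m/(m+1)$. Therefore

$$G(1/m)=-\log\Big(p^{\frac1{m+1}}q^{\frac m{m+1}}+q^{\frac1{m+1}}p^{\frac m{m+1}}\Big).$$

For $m=2$ this equals the zero-rate reliability of the binary symmetric channel with feedback [16], [17]. The table gives the exponent for $p=0.1$, where $C_*=0.511$ and $D_*=1.758$.

| $m$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $mG(1/m)$ | 0.511 | 0.890 | 1.101 | 1.318 | 1.518 | 1.732 |

## IV. Specialization to Hypothesis Testing

In this section the tasks are identical and the classes are single known distributions $P_1,\dots,P_M$. Let $\mathcal M^*$ be the set of ordered pairs $(a,b)$, $a\neq b$, with $D(P_a\|P_b)=D_*$. Define the positive constants

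$$\kappa_{ab}=\frac1{D(P_b\|P_a)},\qquad \nu_{ab}=\frac{\operatorname{Var}_{P_a}[\log(P_a/P_b)]}{2D(P_a\|P_b)^2}.$$

### A. Fully Adaptive Tests

**Corollary 3.** *For known distributions,*

$$G(w)=\min_{a\ne b}\max_{s\in[0,1]}\min\{\phi_{ab}(ws),\phi_{ab}(s)\}. \tag{5}$$

*Furthermore, $B_m=1/G(1/m)$ and, as $m\to\infty$,*

$$B_m=\frac m{D_*}+\max_{(a,b)\in\mathcal M^*}(\kappa_{ab}+\nu_{ab})+O(1/m). \tag{6}$$

The proof is in Section VI-E. The term $\kappa_{ab}$ pays for one sequence that reverses its evidence at the end. The term $\nu_{ab}$ pays for a small simultaneous slowdown of all sequences. Neither term grows with $m$.

### B. Two-Phase Tests

**Theorem 4.** *For known distributions, let $c=\max_{(a,b)\in\mathcal M^*}\kappa_{ab}\nu_{ab}$. As $m\to\infty$,*

$$B_m^{(2)}=\frac m{D_*}+2\sqrt{cm}+o(\sqrt m).$$

The proof is in Sections VI-F and VI-G. The converse allows unequal first-phase lengths and any data-dependent second phase. Two phases therefore reach the sequential benchmark to first order in $m$, but their overhead is unbounded.

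## V. Specialization to Statistical Classification

### A. Separate Training Sequences

Suppose that each task is a separate classification problem with its own unknown tuple $\mathbf P=(P_1,\dots,P_M)$. The tuple lies in a given set $\mathcal K$ of tuples of distinct, fully supported distributions. One step reveals one testing symbol and $\alpha\in\mathbb N$ training symbols from each class of the selected task.

This is the model of Section II on a product alphabet, with classes

$$\Big\{P_a\times\textstyle\prod_{l}P_l^{\alpha}:\mathbf P\in\mathcal K\Big\},\qquad a\in[M].$$

Theorem 1 thus gives the exact worst-case exponent for every $\mathcal K$, $\alpha$ and $m$. In (3), the function $\psi_w$ becomes

$$\psi_w\big(s|P^{(0)}_{a_0},P^{(1)}_{a_1},P^{(2)}_{a_2}\big)+\alpha\sum_{l\in[M]}\psi_w\big(s|P^{(0)}_l,P^{(1)}_l,P^{(2)}_l\big).$$

The infimum is over $\mathbf P^{(0)},\mathbf P^{(1)},\mathbf P^{(2)}\in\mathcal K$ and labels $a_0,a_1,a_2$ with $a_1\ne a_2$.

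### B. Shared Training Sequences

Now let all $m$ testing sequences draw their laws from one unknown tuple $\mathbf P$. As in [1], the test receives one training sequence of fixed length $\lceil\alpha n\rceil$ from each $P_a$. Here we seek the benchmark $D_*(\mathbf P)$ at each tuple separately.

For $\varepsilon\in(0,1/2)$, let $\mathcal K_\varepsilon$ consist of the tuples with $P_a(x)\ge\varepsilon$ for all $a,x$ and $\|P_a-P_b\|\ge\varepsilon$ for all $a\ne b$.

**Theorem 5.** *There are constants $\alpha$ and $K$, depending only on $(\varepsilon,M,|\mathcal X|)$, with the following property. For every $m$ and all sufficiently large $n$, there is a three-phase test that does not depend on $\mathbf P$ and reads at most $(m+K)n$ testing symbols. For every $\mathbf P\in\mathcal K_\varepsilon$ and every vector of labels, its error probability is at most*

$$\exp\{-nD_*(\mathbf P)+O(\log n)\},$$

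*where the implied constant depends only on $(m,\varepsilon,M,|\mathcal X|)$.*

The test and its analysis are in Section VI-H. In particular, $B_m^{(3)}=m/D_*+O(1)$ for known distributions.

A test that knows $\mathbf P$ can simulate the training sequences, so the converses of Section IV apply here. By Corollary 3, no test with this guarantee can have $K\to0$ as $m\to\infty$. By Theorem 4, a two-phase test needs $K\ge(2-o(1))D_*\sqrt{cm}$. Hence three is the smallest number of phases that gives bounded overhead. We have not optimized $K$.

The sequential exponents in [1] are generalized Jensen–Shannon divergences, and their minimum over the classes is strictly below $D_*(\mathbf P)$ for every finite $\alpha$. For large $m$, Theorem 5 gives a larger exponent per sample of each sequence. This is consistent with the converse in [1], which concerns one testing sequence and a different universality constraint. In our test, sequences with the same tentative label serve as additional training data for one another.

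## VI. Proofs of the Main Results

### A. Two Lemmas

**Lemma 6.** *For each triple and each $w\in[0,1]$, the max-min expression in (3) equals*

$$\min_{\theta\in[0,1],\,Q,\,Q'}\ \max_{j\in\{1,2\}}\Big\{\theta\big[(1-w)D(Q\|R_0)+wD(Q\|R_j)\big]+(1-\theta)D(Q'\|R_j)\Big\}. \tag{7}$$

*When taking the infimum of (7) over admissible triples, one may require*

$$D(Q\|R_0)\le\min_{j\in\{1,2\}}D(Q\|R_j). \tag{8}$$

*The function $G_i$ is continuous, concave and nondecreasing on $[0,1]$, and $G_i(0)=0$.*

*Proof.* Let $\mathcal C\subset\mathbb R^2$ be the convex hull of all vectors

$$v(Q)=\big((1-w)D(Q\|R_0)+wD(Q\|R_j)\big)_{j=1,2}\quad\text{and}\quad v'(Q')=\big(D(Q'\|R_j)\big)_{j=1,2}.$$

This set is compact. By convexity of relative entropy, each point of $\mathcal C$ is coordinatewise at least some point $\theta v(Q)+(1-\theta)v'(Q')$. Thus (7) equals $\min_{z\in\mathcal C}\max\{z_1,z_2\}$. By the minimax theorem, this is

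$$\max_{s\in[0,1]}\min_{z\in\mathcal C}\,[(1-s)z_1+sz_2].$$

For nonnegative weights $\lambda_k$ summing to one,

$$\min_Q\sum_k\lambda_kD(Q\|R_k)=-\log\sum_x\prod_kR_k(x)^{\lambda_k}, \tag{9}$$

with minimizer $Q\propto\prod_kR_k^{\lambda_k}$. Hence the minimum over $\mathcal C$ is $\min\{\psi_w(s),\psi_1(s)\}$, which proves the first claim.

Replacing $R_0$ by whichever of $R_0,R_1,R_2$ is closest to $Q$ preserves admissibility and does not increase the objective. This gives (8).

Under (8), the objective is nondecreasing in $w$, so $G_i$ is nondecreasing. For concavity, the function $\psi_w(s)$ is the minimum of functions that are affine in $(w,ws)$, by (9), and is therefore concave in $(w,ws)$. Fix a triple and $w\in(0,1)$, and let $g(w)$ be its max-min value.

To include the infimum over triples, it is convenient to use a different form of (7). Let $d=D(Q\|R_0)$ and write $w=\lambda w'+(1-\lambda)w''$ with $w',w''>0$ and $\lambda\in(0,1)$. For a fixed $\rho\ge0$, set

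$$f(w)=\frac{(1-w)d+w\max_j\{D(Q\|R_j)+\rho D(Q'\|R_j)\}}{1+\rho w}.$$

This is the objective in (7) with $\theta=1/(1+\rho w)$. It can be written as

$$f(w)=d+\frac{hw}{1+\rho w},\qquad h=\max_j\{D(Q\|R_j)+\rho D(Q'\|R_j)\}-(1+\rho)d.$$

If $h\ge0$, then $f$ is concave. If $h<0$, then $f(w)\ge f(1)\ge G_i(1)$. The case $\theta=0$ also has value at least $G_i(1)$. Since $G_i(w)\le G_i(1)$, on $(0,1]$ the function $G_i$ is the infimum of the constant $G_i(1)$ and the functions $f$ with $h\ge0$. It follows that $G_i(w)\ge\lambda G_i(w')+(1-\lambda)G_i(w'')$. A concave nondecreasing function on $(0,1]$ is continuous there.

Finally, taking $\theta=1$ and $Q=R_0=R_1$ gives $0\le G_i(w)\le wD(R_1\|R_2)$. So $G_i(0)=0$, and continuity and concavity extend to $[0,1]$. ∎

For the converses, we run the test under an auxiliary law $\mathbb Q$. Under this law the $k$th observation, given the past and the selected task $A_k$, has a distribution $q_k$. The *cost* of an instance at time $T$ is $\sum_{k\le T}D(q_k\|P^\star_{A_k})$.

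**Lemma 7.** *Fix $\gamma>0$, a finite set $\mathcal Q$ of distributions and a finite set $\mathcal I$ of instances. The following holds for all sufficiently large $N$. Suppose that all $q_k$ lie in $\mathcal Q$ and that $\tau\in[N]$ is a stopping time. Suppose also that, $\mathbb Q$-almost surely, two members of $\mathcal I$ with different label vectors both have cost at most $\gamma(\tau+1)$ at time $\tau$. Then, for any decision rules, some possible value $T$ of $\tau$ satisfies*

$$\beta_T\ge\exp\{-\gamma T-2N^{2/3}\}.$$

*Proof.* Consider the log-likelihood ratio of $\mathbb Q$ to an instance in $\mathcal I$. After subtracting the cost, it is a $\mathbb Q$-martingale with bounded increments. By Kolmogorov's inequality, with probability at least $1/2$, all these martingales stay below $N^{2/3}$ up to time $N$.

The decision at time $\tau$ is wrong for at least one of the two instances in the hypothesis. Hence there are a time $T$, an instance, and an event determined at time $T$ with the following properties:

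- its $\mathbb Q$-probability is at least $1/(2N|\mathcal I|)$;
- on it, $\tau=T$ and the decision is wrong for that instance;
- on it, the log-likelihood ratio is at most $\gamma(T+1)+N^{2/3}$.

A change of measure gives $\beta_T\ge e^{-\gamma(T+1)-N^{2/3}}/(2N|\mathcal I|)$. ∎

### B. Achievability Proof of Theorems 1 and 2

It suffices to prove (4). Indeed, if $\gamma^*>0$, the maximizing weights are positive because $G_i(0)=0$.

*1) The records are balanced.* For a string $y^t$ of type $\hat T_t$,

$$tD(\hat T_t\|R)=-\log R^t(y^t)-tH(\hat T_t).$$

Appending a symbol increases the first term on the right. It increases $tH(\hat T_t)$ by at most $(t+1)h_2(1/(t+1))\le1+\log(t+1)$, where $h_2$ is the binary entropy. So one step raises a score, and hence a record, by at most $\Delta=\gamma+1+\log T$.

Let $t_i$ and $U_i$ denote the values at time $T$. When task $l$ was last selected, its weighted record was the smallest. Records never decrease, so

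$$U_l\le\frac{w_l}{w_i}U_i+\Delta\qquad\text{for all }i,l. \tag{10}$$

This also holds if task $l$ was never selected, since then $U_l=0$.

*2) A misclassified task has a large divergence.* Suppose that task $i$ is misclassified. Choose $k\le t_i$ with $u_i(k)=U_i$, and put $k'=t_i-k$. Let $Q$ be the type of the first $k$ symbols and $Q'$ the type of the next $k'$ symbols. An empty segment is assigned an arbitrary type. Define

$$x(R)=kD(Q\|R)+k'D(Q'\|R).$$

We claim that

$$x(P_i^\star)\ge\gamma t_i+\frac{1-w_i}{w_i}U_i. \tag{11}$$

This is trivial if $t_i=0$. Otherwise, $x(R)-t_iD(\hat T_{i,t_i}\|R)$ does not depend on $R$. By the decision rule, for each $\zeta>0$ there is an $R_2$ in a class other than that of $R_1=P_i^\star$ with $x(R_2)\le x(P_i^\star)+\zeta$.

Use (7) with $w=w_i$ and $\theta=(k/w_i)/(k/w_i+k')$, and multiply by $k/w_i+k'$. Since $G_i(w_i)\ge\gamma$, every $R_0\in\mathcal F_i$ satisfies

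$$\frac{1-w_i}{w_i}\,kD(Q\|R_0)+x(P_i^\star)+\zeta\ \ge\ \gamma\Big(\frac k{w_i}+k'\Big)=\gamma t_i+\frac{1-w_i}{w_i}\,\gamma k.$$

Taking the infimum over $R_0$ and letting $\zeta\to0$ proves (11).

*3) The records cancel.* For $l\ne i$, (2) and (10) give

$$t_lD(\hat T_{l,t_l}\|P_l^\star)\ge\gamma t_l-U_l\ge\gamma t_l-\frac{w_l}{w_i}U_i-\Delta.$$

Add these inequalities to (11). Since $\sum_{l\ne i}w_l=1-w_i$,

$$x(P_i^\star)+\sum_{l\ne i}t_lD(\hat T_{l,t_l}\|P_l^\star)\ge\gamma T-(m-1)\Delta. \tag{12}$$

Regard the $m$ sequences as drawn in advance. For fixed $i,k,t_1,\dots,t_m$, the left side of (12) involves $m+1$ disjoint, independent segments. By (1), any choice of their types satisfying (12) has probability at most $e^{-\gamma T+(m-1)\Delta}$. There are at most $m(T+1)^{(m+1)(|\mathcal X|+1)}$ choices of $i$, the lengths and the types. The union bound gives (4). ∎

### C. Converse Proof of Theorem 1

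Fix $\gamma>G(1/m)$. By Lemma 6, there are an admissible triple and $(\theta,Q,Q')$ that satisfy (8) and make the objective in (7), with $w=1/m$, smaller than $\gamma$.

Given a test with budget $T$, define $\mathbb Q$ as follows. The first $t=\lfloor\theta T\rfloor$ observations have law $Q$, whichever tasks are selected. Let $I$ be a task sampled least often in these steps, so that its count satisfies $t_I\le t/m$. Afterwards, observations from task $I$ have law $Q'$, and all others have law $R_0$.

For $i\in[m]$ and $j\in\{1,2\}$, let instance $(i,j)$ assign $R_j$ to task $i$ and $R_0$ to every other task. The instances $(I,1)$ and $(I,2)$ have different label vectors. The cost of $(I,j)$ at time $T$ is at most

$$(t-t_I)D(Q\|R_0)+t_ID(Q\|R_j)+(T-t)D(Q'\|R_j).$$

By (8), replacing $t_I$ by $t/m$ cannot decrease this expression. It is therefore at most $\gamma T$ for large $T$. Lemma 7 with $\tau=N=T$ gives $\beta_T^*\ge e^{-\gamma T-2T^{2/3}}$. Letting $\gamma\downarrow G(1/m)$ completes the proof. ∎

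### D. Converse Proof of Theorem 2

Fix an anytime test and $\gamma>\gamma^*$.

Suppose first that $G_i(1)<\gamma$ for some $i$. By (7) and convexity, there are $R_1,R_2$ in different classes of task $i$ and a distribution $Q'$ with $\max_jD(Q'\|R_j)<\gamma$. Let task $i$ emit $Q'$, and let each other task emit a fixed member of its family. Lemma 7 with $\tau=N$ shows that the exponent is at most $\gamma$.

Now suppose that $G_i(1)\ge\gamma$ for every $i$. Choose $\gamma'\in(\gamma^*,\gamma)$. By continuity there are $v_i\in(0,1)$ with $G_i(v_i)=\gamma'$. Their sum exceeds one, since otherwise monotonicity would give $\gamma^*\ge\gamma'$. The weights $w_i=v_i/\sum_lv_l$ therefore satisfy $G_i(w_i)<\gamma$ for all $i$.

For each task, choose an admissible triple $(R_{i0},R_{i1},R_{i2})$ and $(\theta_i,Q_i,Q_i')$ that make the objective in (7), with $w=w_i$, smaller than $\gamma$. With $a_i=\gamma-D(Q_i\|R_{i0})$, this means that for $j=1,2$,

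$$\theta_iw_i\big[D(Q_i\|R_{ij})-\gamma\big]+(1-\theta_i)\big[D(Q_i'\|R_{ij})-\gamma\big]<\theta_i(1-w_i)a_i.$$

Since $G_i(1)\ge\gamma$, the left side is nonnegative for at least one $j$. Hence $\theta_i>0$ and $a_i>0$. Setting $\rho_i=(1-\theta_i)/(\theta_iw_i)$, we obtain

$$D(Q_i\|R_{ij})+\rho_iD(Q_i'\|R_{ij})\le\gamma(1+\rho_i)+\frac{1-w_i}{w_i}a_i. \tag{13}$$

Fix a large integer $t$. Under $\mathbb Q$, each task $i$ emits $Q_i$ during the first $t$ steps. Let $t_i$ be the resulting counts, and let $I$ minimize $t_ia_i/w_i$. Then

$$\sum_{l\ne I}t_la_l\ge\frac{1-w_I}{w_I}\,t_Ia_I. \tag{14}$$

From then on, task $I$ emits $Q_I'$ and each other task $l$ emits $R_{l0}$. Let $\tau=t+\lfloor\rho_It_I\rfloor$.

Consider the instance that assigns $R_{Ij}$ to task $I$ and $R_{l0}$ to each $l\ne I$. By (13) and (14), its cost at time $\tau$ is at most

$$\sum_{l\ne I}t_l(\gamma-a_l)+t_ID(Q_I\|R_{Ij})+\rho_It_ID(Q_I'\|R_{Ij})\le\gamma(t+\rho_It_I)\le\gamma(\tau+1).$$

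Apply Lemma 7 with $N=\lceil(1+\max_i\rho_i)t\rceil$. For every large $t$, it gives a budget $T\in[t,N]$ with $\beta_T\ge e^{-\gamma T-O(T^{2/3})}$. The lower limit of the exponent is thus at most $\gamma$. ∎

### E. Proof of Corollary 3

Denote the right side of (5) by $\bar G(w)$. Taking $R_0=R_1$ in (3) shows that $G\le\bar G$. By symmetry, every triple with $R_0\in\{R_1,R_2\}$ has value at least $\bar G(w)$.

It remains to bound the objective in (7), under (8), when the three distributions are distinct. Write $R_0=P_a$ and $R_j=P_b$, and let $s$ attain the maximum in (5) for the pair $(a,b)$. By (8) and (9),

$$(1-w)D(Q\|P_a)+wD(Q\|P_b)\ge(1-ws)D(Q\|P_a)+wsD(Q\|P_b)\ge\phi_{ab}(ws)\ge\bar G(w).$$

This holds for both $j$. Also $\max_jD(Q'\|R_j)\ge C_*\ge\bar G(w)$. So the objective is at least $\bar G(w)$, which proves (5). Theorem 1 gives $B_m=1/G(1/m)$.

Fix a pair $(a,b)$ and write $d=D(P_a\|P_b)$. The function $\phi_{ab}$ is strictly concave, and as $s\to0$,

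$$\phi_{ab}(s)=ds-d^2\nu_{ab}s^2+O(s^3),\qquad \phi_{ab}(1-s)=s/\kappa_{ab}+O(s^2). \tag{15}$$

For $0<\gamma<\max_s\phi_{ab}(s)$, let $[s_-,s_+]$ be the interval on which $\phi_{ab}\ge\gamma$. It contains both $s$ and $s/m$ for some $s$ exactly when $s_+/s_-\ge m$. This ratio decreases continuously from infinity to one as $\gamma$ increases. For $m\ge2$, the value of the pair in (5) is therefore the solution $\gamma$ of $s_+/s_-=m$, and it is at most $d/m$.

By (15),

$$s_-=\frac\gamma d\big(1+\nu_{ab}\gamma+O(\gamma^2)\big),\qquad s_+=1-\kappa_{ab}\gamma+O(\gamma^2).$$

Hence $1/\gamma=m/d+\kappa_{ab}+\nu_{ab}+O(1/m)$. Maximizing over the finitely many pairs gives (6). ∎

### F. Achievability Proof of Theorem 4

Here and in Section VI-H, a *segment of length $t$* consists of $\lceil tn\rceil$ fresh symbols. If its type is $Q$, its cost under $P$ is $tD(Q\|P)$. For fixed $m$, a test with at most three phases and $O(n)$ samples has polynomially many possible segment sizes and types. By (1) and the union bound,

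$$\Pr\{\text{total cost under the true distributions}\ge z\}\le e^{-nz+O(\log n)}. \tag{16}$$

It is thus enough to construct a test that is correct whenever the total cost is below one.

*1) First phase.* Let $\eta=\sqrt{c/m}$, and read a segment of length $t=1/D_*+\eta$ from each sequence. Let $Q_i$ be its type and put $x_{ia}=tD(Q_i\|P_a)$. Let $a_i$ minimize $x_{ia}$, and set $\mu=\sum_ix_{ia_i}$.

Call a label $b$ *live* for task $i$ if

$$\mu+x_{ib}-x_{ia_i}<1.$$

If the total cost is below one, every true label is live. A task is *open* if it has at least two live labels. Tasks that are not open receive the label $a_i$. For each open task, we choose a second segment after which at most one live label has cost below one over the two segments. The test outputs that label if it exists.

*2) Second phase.* Fix $\zeta>0$, and let $\delta>0$ be sufficiently small, depending on $\zeta$ and the distributions but not on $m$. Fewer than $1/\delta$ open tasks have $x_{ia_i}>\delta$, since $\mu<1$ whenever a task is open. Each of them gets a segment of length $1/C_*$. This suffices because $\max\{D(Q'\|P_a),D(Q'\|P_b)\}\ge C_*$ for all $Q'$ and $a\ne b$.

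Let $\mathcal A$ be the set of remaining open tasks. For $i\in\mathcal A$ we have $D(Q_i\|P_{a_i})\le D_*\delta$. By continuity,

$$x_{ib}\ge D(P_{a_i}\|P_b)/D_*-\delta'\qquad(b\ne a_i), \tag{17}$$

where $\delta'\to0$ as $\delta\to0$. A live label has $x_{ib}<1$. So for small $\delta$, every live $b\ne a_i$ satisfies $(a_i,b)\in\mathcal M^*$. Let $b_i$ be the one with the largest $\kappa_{a_ib}$, and read a segment of length $r_i=\kappa_{a_ib_i}+\zeta$. Let $Q'$ be its type.

Suppose that a live label $b\ne a_i$ still has cost below one. By (17), $r_iD(Q'\|P_b)<\delta'$, so $Q'$ is close to $P_b$. For small $\delta$ this gives $r_iD(Q'\|P_{a_i})\ge1$. It also gives $r_iD(Q'\|P_{b'})\ge\delta'$ for each $b'\notin\{a_i,b\}$. By (17), every label other than $b$ then has cost at least one, as required.

*3) Budget.* Assume that $\mathcal A$ is nonempty. Put

$$\nu_i=\nu_{a_ib_i},\qquad Z=\sum_{i\in\mathcal A}1/\nu_i,\qquad s_i=1/(\nu_iZ).$$

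The $s_i$ sum to one and each $b_i$ is live. By (9) and (15),

$$\begin{aligned}1&>\mu+\sum_{i\in\mathcal A}s_i(x_{ib_i}-x_{ia_i})\ge\sum_{i\in\mathcal A}\big[(1-s_i)x_{ia_i}+s_ix_{ib_i}\big]\\&\ge t\sum_{i\in\mathcal A}\phi_{a_ib_i}(s_i)=(1+D_*\eta)\big(1-D_*/Z+O(Z^{-2})\big).\end{aligned}$$

It follows that $Z\le1/\eta+O(1)$. Moreover, $\sum_{i\in\mathcal A}\kappa_{a_ib_i}\le cZ$ and $|\mathcal A|=O(Z)$. On every outcome, the total length is therefore at most

$$\frac m{D_*}+m\eta+\frac{c+O(\zeta)}\eta+O_\zeta(1)=\frac m{D_*}+\big(2\sqrt c+O(\zeta)\big)\sqrt m+O_\zeta(1).$$

Since $\zeta$ is arbitrary, the upper bound follows. ∎

### G. Converse Proof of Theorem 4

Fix $(a,b)\in\mathcal M^*$ attaining $c$. Write $P=P_a$, $P'=P_b$, $\kappa=\kappa_{ab}$ and $\nu=\nu_{ab}$. Consider two-phase tests with budget at most $Bn$ and error probability $e^{-n+o(n)}$. We may assume that $B\le m/D_*+2\sqrt{cm}$.

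We use only the instances in $\{P,P'\}^m$. Fix the private randomness so that the sum of their error probabilities is still at most $e^{-n+o(n)}$. Along a subsequence, the first-phase sample sizes divided by $n$ converge to numbers $t_1,\dots,t_m$.

*1) A necessary condition.* Choose any distributions $Q_1,\dots,Q_m$, and put

$$\mu=\sum_lt_lD(Q_l\|P),\qquad g_i=t_i\big[D(Q_i\|P')-D(Q_i\|P)\big].$$

Take first-phase types converging to the $Q_i$. Segments with $o(n)$ symbols may be given any type, since they do not affect exponents. Among the outcomes with these types, a fraction $n^{-O(1)}$ leads to one common vector of second-phase sample sizes. Along a further subsequence, these sizes divided by $n$ converge to numbers $r_i$ with $\sum_i(t_i+r_i)\le B$.

Fix $i$ and a distribution $Q'$. Extend the selected outcomes by all second-phase outcomes of prescribed types, converging to $Q'$ for task $i$ and to $P$ for the other tasks. The resulting outcomes are equiprobable under each instance.

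Compare the instance $(P,\dots,P)$ with the instance in which only task $i$ has law $P'$. For one of the two, the decision is wrong on at least half of these outcomes. By (1),

$$\max\big\{\mu+r_iD(Q'\|P),\ \mu+g_i+r_iD(Q'\|P')\big\}\ge1\quad\text{for all }i,Q'. \tag{18}$$

Assume that $0\le g_i\le t_iD_*$. We claim that

$$t_i+r_i\ge\begin{cases}(1-\mu)(1/D_*+\kappa)&\text{if }\mu+g_i<1,\\(1-\mu)/D_*&\text{otherwise.}\end{cases} \tag{19}$$

The second case follows from $t_i\ge g_i/D_*$. If the first case failed, we could write $r_i=r'+r''$ with

$$0\le r'<(1-\mu-g_i)/D_*,\qquad 0\le r''<(1-\mu)\kappa.$$

Take $Q'=(r'P+r''P')/r_i$, or any $Q'$ if $r_i=0$. By convexity, $r_iD(Q'\|P)\le r''/\kappa$ and $r_iD(Q'\|P')\le r'D_*$. This contradicts (18).

*2) Typical first-phase data.* Let $\eta_i=(t_i-1/D_*)^+$, let $\bar\eta$ be their average, and let $k_0$ be the number of tasks with $t_i<1/D_*$. Taking every $Q_i=P$ in (19) gives

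$$B\ge m/D_*+m\bar\eta+k_0\kappa.$$

Therefore $\bar\eta=O(m^{-1/2})$ and $k_0=O(\sqrt m)$.

*3) Slightly distorted first-phase data.* Fix $\zeta\in(0,1)$. Implied constants below may depend on $\zeta$. Set

$$\eta=(1+\zeta)\bar\eta+\zeta/\sqrt m,\qquad k=\lfloor(1-\zeta)\nu/\eta\rfloor.$$

Then $\eta=\Theta(m^{-1/2})$ and $k=\Theta(\sqrt m)$. By Markov's inequality, at least $m\zeta/(1+\zeta)$ tasks have $\eta_i\le\eta$. For large $m$, choose a set $\mathcal A$ of $k$ such tasks.

Let $Q_i\propto P^{1-1/k}(P')^{1/k}$ for $i\in\mathcal A$, and let $Q_i=P$ otherwise. On $\mathcal A$ we have $D(Q_i\|P)=O(k^{-2})$, so $\mu=O(m^{-1/2})$. On $\mathcal A$ we also have $g_i=t_i\phi_{ab}'(1/k)\in[0,t_iD_*]$. By (9) and (15), for large $m$ every $i\in\mathcal A$ satisfies

$$\mu+g_i\le(1/D_*+\eta)\,k\,\phi_{ab}(1/k)=(1+D_*\eta)\big(1-D_*\nu/k+O(k^{-2})\big)<1.$$

Apply (19) to the tasks in $\mathcal A$ and to the tasks with $t_i<1/D_*$. For all other tasks use $t_i=1/D_*+\eta_i$. Since $(k+k_0)\mu+k\eta=O(1)$,

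$$\begin{aligned}B-\frac m{D_*}&\ge m\bar\eta+k\kappa-O(1)\ge\frac{m\eta}{1+\zeta}+\frac{(1-\zeta)c}\eta-\zeta\sqrt m-O(1)\\&\ge2\sqrt{\frac{1-\zeta}{1+\zeta}\,cm}-\zeta\sqrt m-O(1).\end{aligned}$$

Letting $m\to\infty$ and then $\zeta\to0$ proves the lower bound. ∎

### H. Proof of Theorem 5

Define

$$\Lambda=\sqrt{|\mathcal X|}\log\frac1\varepsilon,\qquad \delta=\min\Big\{\frac\varepsilon7,\frac{\varepsilon^2}{6\Lambda}\Big\},\qquad \alpha=\frac1{\delta^2}\log\frac1\varepsilon.$$

A type *matches* class $a$ if it is within Euclidean distance $2\delta$ of the type of the $a$th training sequence.

*1) The test.*

**Phase 1.** Read a segment of length one from each testing sequence, and let $Q_i$ be its type. Put task $i$ in the set $\mathcal S_a$ if $a$ is the first class that $Q_i$ matches. Put it in $\mathcal S_0$ if there is no match. If $|\mathcal S_0|>\alpha$, stop and output arbitrary labels.

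For each nonempty $\mathcal S_a$ with $a\in[M]$, let $\bar Q_a$ be the average of its types. For $i\in\mathcal S_a$, define

$$e_i=\|Q_i-\bar Q_a\|,\qquad v_a=\sum_{l\in\mathcal S_a}e_l^2,\qquad d_i=(\Lambda e_i-v_a)^++\frac{\Lambda^2}{4|\mathcal S_a|}.$$

**Phase 2.** From each task $i\in\mathcal S_a$, $a\in[M]$, read a segment of length $d_i/\delta^2$. *Flag* the task if the type of this segment does not match $a$.

**Phase 3.** Read a segment of length $\alpha$ from each task in $\mathcal S_0$. If any task is flagged, also read such a segment from one flagged task with the largest $d_i$. Give each of these tasks a label that its new segment matches, or any label if there is no match. Every other task in $\mathcal S_a$ receives the label $a$.

*2) Budget.* Suppose that $k$ members of $\mathcal S_a$ have $\Lambda e_i>v_a$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in\mathcal S_a}(\Lambda e_i-v_a)^+\le\Lambda\sqrt{kv_a}-kv_a\le\Lambda^2/4.$$

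Hence $\sum_{i\in\mathcal S_a}d_i\le\Lambda^2/2$. Rounding adds at most $3m$ symbols. For $n\ge3m$, the test therefore always reads at most $(m+K)n$ testing symbols, where

$$K=\frac{M\Lambda^2}{2\delta^2}+\alpha(\alpha+1)+1.$$

*3) Error probability.* Fix $\mathbf P\in\mathcal K_\varepsilon$ and write $D_*=D_*(\mathbf P)$. By (16), it suffices to show that all labels are correct whenever the total cost, including that of the training sequences, is below $D_*$. Assume that this is so.

A vector $y$ whose entries sum to zero satisfies $\|y\|^2\le\frac12\|y\|_1^2$. Pinsker's inequality thus gives $D(Q\|P)\ge\|Q-P\|^2$. In particular,

$$\varepsilon^2\le D_*\le\log(1/\varepsilon)=\alpha\delta^2.$$

Every segment of length $\alpha$, including each training sequence, has a type within $\delta$ of its true distribution. This has two consequences.

(a) A type within $\delta$ of $P_a$ matches $a$.

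(b) A type that matches $a$ is within $3\delta$ of $P_a$. It is therefore at least $4\delta$ from every other $P_b$ and matches no other class.

By (a), each task in $\mathcal S_0$ has cost above $\delta^2$. Hence $|\mathcal S_0|\le\alpha$ and the test does not stop early. By (a) and (b), every task read in Phase 3 is labelled correctly.

Call $i\in\mathcal S_a$, $a\in[M]$, an *impostor* if its true label is $b\ne a$. It remains to show that any impostor is read in Phase 3. Since $\|\log(P_a/P_b)\|\le\Lambda$,

$$\begin{aligned}D(Q_i\|P_b)&=D(P_a\|P_b)+\sum_x\big(Q_i(x)-P_a(x)\big)\log\frac{P_a(x)}{P_b(x)}+D(Q_i\|P_a)\\&\ge D_*-\Lambda\|Q_i-P_a\|+\|Q_i-P_a\|^2.\end{aligned} \tag{20}$$

By (b), this is at least $D_*-3\delta\Lambda\ge D_*/2$. So there is at most one impostor.

Suppose that $i\in\mathcal S_a$ is the impostor, and put $z=\|\bar Q_a-P_a\|$. All other members of $\mathcal S_a$ have law $P_a$. By (20), the first-phase cost of $\mathcal S_a$ is at least

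$$\begin{aligned}D_*-\Lambda\|Q_i-P_a\|+\sum_{l\in\mathcal S_a}\|Q_l-P_a\|^2&\ge D_*-\Lambda e_i-\Lambda z+v_a+|\mathcal S_a|z^2\\&\ge D_*-d_i.\end{aligned}$$

Consequently, the entire second phase has cost below $d_i$.

If task $i$ were not flagged, then by (b) its second segment would have cost at least $16d_i$. So it is flagged. Any other flagged task $l$ is not an impostor, and by (a) its second segment has cost above $d_l$. Hence $d_l<d_i$. The impostor is thus the flagged task with the largest $d_i$, and it is read in Phase 3. ∎

## VII. Conclusion

We determined the exact worst-case error exponent for identical classification tasks under a fixed total sample budget, with arbitrary classes of fully supported distributions on a finite alphabet. For nonidentical tasks, we determined the exact exponent of anytime tests. For known distributions, a hard budget adds only a bounded term to the sample cost of sequential testing, whereas a restriction to two phases adds a term of order $\sqrt m$. Three phases keep the overhead bounded, even for unknown distributions in $\mathcal K_\varepsilon$.

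Three questions remain open here: the optimal exponent for nonidentical tasks when the budget is known in advance, the best constant $K$ in Theorem 5, and the exact overhead of $k$-phase tests for $k\ge3$.
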